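# Persistence and Zero Crossings: from Linear to Nonlinear Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear diffusion equations on $\mathbb Z^d$ with bounded, centred, i.i.d. initial values. The class contains the conservative nearest-neighbour equations with an analytic, antisymmetric, strictly monotone flux, in every dimension. For $d\ge2$ and symmetric initial values it also contains the critical Ginzburg–Landau equation $\partial_t\phi=\Delta\phi-\lambda\phi^3$, at any coupling $\lambda>0$. We prove that the field at a site has no zero up to time $T$ with probability $T^{-\theta(d)+o(1)}$, where $\theta(d)$ is the exponent of the linear equation with Gaussian initial values. In the plane the exponent is therefore exactly $3/16$. There the cubic term is marginal, and we prove, with no small parameter, that the field becomes Gaussian with variance $1/(6\lambda t\log t)$. We also find the pair correlation exponent of persistent sites. For the number $N(T)$ of zero crossings, we show that $\mathbb E\,p^{N(T)}$, $0<p\le1$, has the same upper and lower decay exponents as in the linear case.

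---

How long does a relaxing field keep its sign at a given point? For many systems started from a random state, the probability $p_0(T)$ of no change before time $T$ decays as a power of $T$, with an exponent that the usual scaling exponents do not determine [1]. The standard example is the linear diffusion equation in dimension $d$, started from Gaussian white noise [2]. In the time $u=\log t$, the normalized field at a point is the centred Gaussian stationary process $G$ with
$$\mathbb E\,G(u)G(u')=\operatorname{sech}^{d/2}\big((u-u')/2\big).\tag{1}$$
One then has $p_0(T)=T^{-\theta(d)+o(1)}$ [3], where
$$\theta(d)=-\lim_{\ell\to\infty}\ell^{-1}\log\mathbb P(G>0\text{ on }[0,\ell])\in(0,\infty).\tag{2}$$
Schehr and Majumdar [4] found the same exponent for the real roots of generalized Kac polynomials. They proposed a large deviation form for the number of zero crossings, and their simulations suggested that it is the same for Gaussian, $\pm1$ and uniform initial values. For polynomials, the persistence exponent is known to be insensitive to the law of the coefficients [5,6]. For $d=2$ the zeros of $G$ form a Pfaffian process [7], and the partial survival exponent of Ref. [8] is known exactly [9,10]. If $N_G(I)$ counts the zeros of $G$ in $I$, then for $0\le p\le1$
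$$\hat\theta(p):=-\lim_{\ell\to\infty}\ell^{-1}\log\mathbb E\,p^{N_G[0,\ell]}=\frac1{\pi^2}\arccos^2\frac p{\sqrt2}-\frac1{16}.\tag{3}$$
In particular $\theta(2)=3/16$. All these results concern linear functions of independent variables.

A separate line of work deals with nonlinear parabolic equations, whose terms are classified by power counting as relevant, marginal or irrelevant [11]. With random initial values, the cubic term of $\partial_t\phi=\Delta\phi-\lambda\phi^3$ is irrelevant for $d\ge3$, where a central limit theorem is known in the continuum [12]. It is marginal for $d=2$, where Gaussian limits have been proved for a coupling that tends to zero logarithmically with the scale [13,14]. Such theorems describe typical behaviour on one time scale. They do not determine the probability of persistence, which is polynomially small and involves $\log T$ scales at once.

Here we show that $\theta(d)$ is the persistence exponent of a whole class of nonlinear equations, including the marginal one at fixed coupling. Consider, for $x\in\mathbb Z^d$,
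$$\partial_t\phi(x,t)=\sum_{y\sim x}J\big(\phi(y,t),\phi(x,t)\big)-\lambda\phi(x,t)^3,\qquad\phi(x,0)=\xi_x.\tag{4}$$
The $\xi_x$ are i.i.d., with mean zero, positive variance and $|\xi_x|\le M$. The flux $J$ is real analytic near $[-M,M]^2$ and satisfies there
$$J(a,b)=-J(b,a),\qquad\partial_1J>0,\qquad\partial_1J(0,0)=1 .$$
The last condition only fixes the unit of time. We assume one of the following.

- **(A)** $\lambda=0$ and $d\ge1$.
- **(B)** $\lambda>0$, $d\ge2$, $J(-a,-b)=-J(a,b)$, and the law of $\xi_0$ is symmetric.

Case (A) includes $\partial_t\phi=\Delta\Phi(\phi)$ for analytic $\Phi$ with $\Phi'>0$. It also includes the zero-temperature XY dynamics, $J=\sin(a-b)$, when $M<\pi/4$. Case (B) with $J=a-b$ is the critical Ginzburg–Landau equation. Let $N(T)$ be the number of zeros of $\phi(0,\cdot)$ in $(0,T]$.

**Theorem 1.** *Under (A) or (B),*
$$p_0(T):=\mathbb P(N(T)=0)=T^{-\theta(d)+o(1)}.\tag{5}$$
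*Moreover, uniformly for $1\le|x|\le\sqrt T$,*
$$\mathbb P\big(\text{neither }\phi(0,\cdot)\text{ nor }\phi(x,\cdot)\text{ vanishes on }(0,T]\big)=T^{-\theta(d)+o(1)}|x|^{-2\theta(d)}.\tag{6}$$

Equation (6) is the scaling proposed for persistent sites in Ref. [15]. In the plane it gives them the correlation dimension $2-2\theta(2)=13/8$.

**Theorem 2.** *Under (B) with $d=2$,*
$$\mathbb E\,\phi(0,t)^2\sim\frac1{6\lambda\,t\log t}.\tag{7}$$
*With $t=e^{s+u}$, the process $u\mapsto\sqrt{6\lambda t\log t}\,\phi(0,t)$ converges in law to $G$, locally uniformly, as $s\to\infty$.*

**Theorem 3.** *Under (A) or (B), $N(T)/\log T\to\mu:=\sqrt{d/8}/\pi$ almost surely. For $0<p\le1$, the quantities*
$$\frac{\log\mathbb E\,p^{N(T)}}{\log T}\quad(T\to\infty)\qquad\text{and}\qquad\frac{\log\mathbb E\,p^{N_G[0,\ell]}}{\ell}\quad(\ell\to\infty)$$
*have the same upper limit and the same lower limit. For $d=2$ and $0<y<1/2\pi$,*
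$$\mathbb E\,p^{N(T)}=T^{-\hat\theta(p)+o(1)},\qquad\mathbb P\big(N(T)\le y\log T\big)=T^{-\varphi(y)+o(1)},\tag{8}$$
*where $\varphi(y)=\max_{0<p\le1}[\hat\theta(p)+y\log p]$.*

By (7), the solution need not stay close to the linear solution with the same initial values. We compare it with $G$ only on windows of logarithmic time of length $A\log\log T$. These windows are short enough for the equation to be nearly linear on each. They are also long enough to depend on essentially disjoint sets of initial values. The division into nearly independent blocks follows the treatment of polynomials in Ref. [5].

We start with some notation and elementary facts. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $|\cdot|_\rho$ for the $\ell^\rho$ norm on the lattice. The symbol $O(h^\infty)$ means $O(h^K)$ for every $K$. Constants $C,c,\delta>0$ may depend on the model and on parameters declared fixed.

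The process $G$ is analytic in the strip $|\operatorname{Im}u|<\pi/2$. Its spectral density is proportional to $|\Gamma(d/4+i\omega)|^2$ and never vanishes. If $\varepsilon\to0$ as $\ell\to\infty$, then
$$\mathbb P(G\ge-\varepsilon\text{ on }[0,\ell])\le e^{-\theta(d)\ell+o(\ell)}.\tag{9}$$
Indeed, a fixed multiple of $u\mapsto\int_0^\ell\mathbb E\,G(u)G(v)\,dv$ exceeds $1$ on $[0,\ell]$ and has squared Cameron–Martin norm $O(\ell)$. Shifting by $\varepsilon$ times this function and applying Hölder's inequality reduces (9) to (2).

Write $J(a,b)=D(a,b)(a-b)$. Then $D$ is analytic, symmetric and positive, with $D(0,0)=1$, and (4) becomes
$$\partial_t\phi=\Delta\phi+\operatorname{div}F-\lambda\phi^3,\qquad F=(D-1)\nabla\phi .\tag{10}$$
By the maximum principle the solution is global and $|\phi(\cdot,t)|_\infty$ is nonincreasing. In case (B), comparison with spatially constant solutions gives
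$$|\phi(x,t)|\le(2\lambda t)^{-1/2}.\tag{11}$$
The response $v=\partial\phi/\partial\xi_z$ satisfies
$$\partial_tv(x)=\sum_{y\sim x}\big[\omega(y,x)v(y)-\omega(x,y)v(x)\big]-3\lambda\phi(x)^2v(x),\tag{12}$$
with $\omega(x,y)=\partial_1J(\phi(x),\phi(y))$. This is the forward equation of a killed random walk with bounded jump rates. Hence
$$0\le v(x,t)\le e^{Ct-|x-z|}.\tag{13}$$
In particular $\phi(x,t)$ is increasing in $\xi$. We shall often use Harris's inequality: increasing functions of independent variables are nonnegatively correlated. Finally $\mathbb E\phi=0$, by stationarity and conservation in case (A) and by symmetry in case (B).

Our first task is to improve (13) to a diffusive bound. Let $P_r=e^{r\Delta}$, with kernel $P_r(x)$. Fourier inversion with a shifted contour gives
$$|\nabla^jP_r(x)|\le C(1+|r|)^{-(d+j)/2}e^{-4|x|/\sqrt{1+|r|}},\qquad j=0,1,2,\tag{14}$$
for real $r\ge0$, and also for complex $r$ with $|\arg r|\le\pi/4$.

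**Lemma 1.** *There is $c_0>0$ with the following property. Let $\tau\ge2$ and let $v$ solve*
$$\partial_rv=\Delta v+\operatorname{div}(\alpha\nabla v+\beta v)+\gamma v$$
*on $[0,\tau]$, where $|\alpha|+\sqrt\tau|\beta|\le c_0/\log\tau$ and $|\gamma|\le c_0/\tau$. Let $w(x)=e^{|x-z|/L}$ with $\sqrt\tau\le L\le\infty$. If $1\le\rho\le\rho'\le\infty$ and $b:=\frac d2(\frac1\rho-\frac1{\rho'})\le\frac14$, then*
$$|wv(\tau)|_{\rho'}+\sqrt\tau\,|w\nabla v(\tau)|_{\rho'}\le C\tau^{-b}|wv(0)|_\rho .$$

*Proof.* Put
$$\mathcal N=\sup_{r\le\tau}\Big[(1+r)^b|wv(r)|_{\rho'}+(1+r)^{b+1/2}|w\nabla v(r)|_{\rho'}\Big].$$
This is finite because the generator is bounded on the weighted spaces. The weighted norm of $\alpha\nabla v+\beta v$ is at most $Cc_0\mathcal N(1+r)^{-b-1/2}/\log\tau$. For $j=1,2$ we have
$$\int_0^r(1+r-r')^{-j/2}(1+r')^{-b-1/2}dr'\le C(\log\tau)(1+r)^{-b-(j-1)/2}.$$
The term $\gamma v$ is treated in the same way and produces no logarithm. Duhamel's formula and (14) thus give $\mathcal N\le C|wv(0)|_\rho+Cc_0\mathcal N$. ∎

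Let $\mathbb E_U$ denote conditional expectation given $(\xi_z)_{z\in U}$.

**Lemma 2.** *Let $t$ be large. For every $U\subset\mathbb Z^d$ and $2\le q\le(\log t)^{11}$,*
$$\|\phi(0,t)-\mathbb E_U\phi(0,t)\|_q\le C\sqrt q\,\Big(t^{-d}\sum_{z\notin U}e^{-2|z|/\sqrt t}\Big)^{1/2}+e^{-t^\delta}.\tag{15}$$
*For each fixed $k\ge0$, outside an event of probability $\exp(-(\log t)^9)$,*
$$\sqrt t\,|\nabla\phi(x,r)|+t^k|\partial_r^k\phi(x,r)|\le C_k(\log t)^6t^{-d/4}\qquad(t\le r\le2t,\ |x|\le t).\tag{16}$$

*Proof.* Let $\tilde\xi$ be the periodic extension of $\xi$ from a cube of side $\lfloor t^2\rfloor$ centred at the origin, and let $\tilde\phi$ be the corresponding solution. By (13) and (4), replacing $\xi$ by $\tilde\xi$ changes the quantities in (16) by $O(e^{-t})$.

Call $\tilde\xi$ good if $|\sum_Q\tilde\xi|\le|Q|^{2/3}$ for all cubes $Q$ with side between $t^{1/10}$ and $t$. By Hoeffding's inequality this fails with probability at most $e^{-t^c}$. We claim that for good $\tilde\xi$, even after one of its values is changed within $[-M,M]$,
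$$|\tilde\phi(r)|_\infty\le r^{-\delta},\qquad|\nabla\tilde\phi(r)|_\infty\le Cr^{-1/2}|\tilde\phi(3r/4)|_\infty.\tag{17}$$
The first bound is for $\sqrt t/2\le r\le2t$ and the second for $\sqrt t\le r\le2t$.

In case (B) the first bound follows from (11). In case (A), $\tilde\phi$ solves a linear equation with the symmetric, uniformly elliptic, time-dependent conductances $D$. Thus $\tilde\phi(x,r)=\sum_yK(y)\tilde\xi_y$, and the Nash–Aronson estimates [16, Appendix B] give
$$K(y)\le Cr^{-d/2}e^{-c|x-y|/\sqrt r},\qquad|K(y)-K(y')|\le Cr^{-d/2}\big(|y-y'|/\sqrt r\big)^c.$$
Cover the ball $|y-x|\le\sqrt r\log^2r$ by cubes of side $\lfloor r^{1/4}\rfloor$ and freeze $K$ on each cube. This gives $|\tilde\phi|\le C(\log r)^{2d}(r^{-c/4}+r^{-d/12})$, as required. The second bound in (17) is Lemma 1 with $w=1$ and $\rho=\rho'=\infty$, on an interval of length $cr$ ending at $r$.

Now let $v$ solve (12) for such initial values. Put $\vartheta=\pm\sqrt{d/t}$. Since $\omega(x,x+e_i)-\omega(x,x-e_i)=O(|\nabla\tilde\phi|_\infty)$,
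$$\partial_r\sum_xv(x)e^{\vartheta(x_i-z_i)}\le C\big(\vartheta^2+|\vartheta|\,|\nabla\tilde\phi|_\infty\big)\sum_xv(x)e^{\vartheta(x_i-z_i)}.$$
By (17), $\int_0^t|\nabla\tilde\phi|_\infty\,dr\le C\sqrt t$. Hence $\sum_xv(x,r)e^{|x-z|/\sqrt t}\le C$ for $r\le t$.

On $[t/2,t]$, equation (12) has the form in Lemma 1, with $\alpha=O(t^{-\delta})$, $\beta=O(t^{-1/2-\delta})$ and $\gamma=O(1/t)$. Apply the lemma on $2d$ consecutive intervals of length $ct$ to pass from $\ell^1$ to $\ell^\infty$. We obtain
$$v(0,t)\le Ct^{-d/2}e^{-|z|/\sqrt t}.$$
On the good event, resampling $\xi_z$ therefore changes $\phi(0,t)$ by at most $Ct^{-d/2}e^{-|z|/\sqrt t}+O(e^{-t})$. On its complement we use the bound $2M$, and for $|z|>t^2/4$ we use (13). Reveal the $\xi_z$, $z\notin U$, one at a time. The inequality $\|\sum d_i\|_q^2\le(q-1)\sum\|d_i\|_q^2$ for martingale differences [17] then gives (15).

For (16), put $m=|\tilde\phi(t/2)|_\infty$. Up to an error $O(e^{-t})$, each $\tilde\phi(x,t/2)$ has the law of $\phi(0,t/2)$. Use (15) with $U=\emptyset$ and $q=(\log t)^{10}$, and take a union bound over one period. This gives $m\le(\log t)^6t^{-d/4}$ with the required probability, and (17) gives the gradient bound.

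For the time derivatives, start Duhamel's formula for (10) at time $r-c_1t$. Regard it as a fixed point equation for holomorphic functions of the elapsed time $\zeta$, in the sector $|\zeta|<2c_1t$, $|\arg\zeta|<\pi/4$. Use the norm $\sup_\zeta(|\phi|_\infty+\sqrt t|\nabla\phi|_\infty)$. By (14), on a ball of radius $Cm$ the nonlinear part has Lipschitz constant at most $C(m\log t+\sqrt{c_1}\,\lambda tm^2)$. By (11) this is less than $1/2$ for a small fixed $c_1$. So $\tilde\phi$ is holomorphic and $O(m)$ in the sector, and Cauchy's estimates give (16). ∎

Let $\phi^L(x,t)$ be the conditional expectation of $\phi(x,t)$ given the initial values within distance $L\sqrt t$ of $x$. For fixed $q$, (15) gives
$$\|\phi(0,t)\|_q\le Ct^{-d/4},\qquad\|\phi-\phi^L\|_q\le Ct^{-d/4}e^{-L/2}+e^{-t^\delta}.\tag{18}$$
Take $L=|x|/(3\sqrt t)$, or use (13) if $|x|>t^2$. For every $1$-Lipschitz $f$ this yields
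$$|\operatorname{Cov}(f(\phi(0,t)),\phi(x,t))|\le Ct^{-d/2}e^{-c|x|/\sqrt t}+O\big((t+|x|)^{-\infty}\big).\tag{19}$$
The values of $\phi^L$ on each coset of $R\mathbb Z^d$ are independent when $R=\lceil3L\sqrt t\rceil$. Let $Y$ be any centred stationary field with this property. The martingale inequality and Bernstein's inequality, applied on each coset, give
$$\Big\|\sum_xa_xY_x\Big\|_q\le C_qR^{d/2}|a|_2\|Y_0\|_q,\tag{20}$$
$$\Big\|\sum_xa_xY_x\Big\|_q\le C_q\big(R^{d/2}|a|_2\|Y_0\|_2+R^d|a|_\infty\|Y_0\|_\infty\big).\tag{21}$$

We next determine the amplitude of the field. As in Newman's central limit theorem for positively correlated variables [18], the relevant quantity is the susceptibility $\chi$. The flux terms cancel in its derivative, by stationarity, so that
$$\chi(t)=\sum_x\mathbb E\,\phi(0,t)\phi(x,t),\qquad\chi'=-2\lambda H,\qquad H(t)=\sum_x\mathbb E\,\phi(0,t)^3\phi(x,t).\tag{22}$$
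All terms of both sums are nonnegative, by Harris's inequality. In case (A), $\chi$ is constant.

In case (B), let $f_y(a)=\operatorname{sgn}(a)(|a|^3-y^3)_+$. The function $3y^2a-a^3+f_y(a)$ is nondecreasing in $a$, so Harris's inequality gives
$$H\le3y^2\chi+\sum_x\operatorname{Cov}\big(f_y(\phi(0,t)),\phi(x,t)\big).\tag{23}$$
The choice $y=M$ shows that $\chi>0$. The choice $y=(2\lambda t)^{-1/2}$ gives $\chi'\ge-3\chi/t$. Thus
$$\chi\text{ is nonincreasing},\qquad t^3\chi\text{ is nondecreasing}.\tag{24}$$
If $d\ge3$, take $y=t^{-5/8}$. By (18) and (19) the last sum in (23) is $O(t^{-\infty})$, while $\chi\ge ct^{-3}$. Hence $H\le Ct^{-5/4}\chi$, and $\chi(t)=\chi(\infty)(1+O(t^{-1/4}))$ with $\chi(\infty)>0$.

The marginal case, (B) with $d=2$, needs more work. We write $s=\log t$ and $g(t)=t\,\mathbb E\phi(0,t)^2$, so that $\lambda g$ is the effective coupling at time $t$. The next lemma shows that it tends to zero, however large it is initially.

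**Lemma 3.** *In the marginal case, $g\le C\chi$ and $\chi\le s^{-1/2+o(1)}$.*

*Proof.* We use Fourier splitting [19]. The correlations are nonnegative, so the spectral density of $\phi(\cdot,t)$ is at most $\chi$. Wave vectors with $|k|^2\le C/t$ therefore contribute $O(\chi/t)$ to $\mathbb E\phi^2$, and
$$\partial_t\mathbb E\phi^2\le-c\,\mathbb E|\nabla\phi|^2\le-\frac5t\mathbb E\phi^2+\frac{C\chi}{t^2}.$$
By (24), $t^5\mathbb E\phi^2\le C\int_0^tr^3\chi(r)\,dr\le Ct^4\chi(t)$. This is the first claim.

By (11) and Lemma 1, $|\nabla\phi|\le C/t$ for all initial values. If $|x|\le c\sqrt{gt}$, then $|\phi(x)-\phi(0)|\le\frac12\|\phi(0)\|_4$, and so
$$\mathbb E\,\phi(0)^3\phi(x)\ge\tfrac12\mathbb E\phi^4\ge g^2/(2t^2).$$
The other terms of $H$ are nonnegative, whence $tH\ge cg^3$.

On the other hand, (19) gives $\chi\le CL^2g+O(s^{-\infty})$ with $L=\log^2s$. Suppose that $\chi(e^s)\ge1/s$. Then $-d\chi/ds\ge cL^{-6}\chi^3$ throughout $[s/2,s]$, and integration gives $\chi^{-2}\ge csL^{-6}$. ∎

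The following lemma turns a small variance into bounds on all moments at a later time.

**Lemma 4.** *In the marginal case, suppose that $t$ is large, $t^{-1/4}\le h\le\frac14$ and $\chi(th)\le h$. Then, for fixed $q$ and $\eta>0$,*
$$\sqrt t\,\|\phi(0,t)\|_q\le Ch^{1/2-\eta}.$$

*Proof.* Put $t_0=th$, $\psi=\phi(\cdot,t_0)$ and $W(r)=P_{r-t_0}\psi$. We have $|\psi|\le Ct_0^{-1/2}$, and Lemma 3 gives $\mathbb E\psi^2\le Ch/t_0$.

Take $L=\log^2(1/h)$. By (18), replacing $\psi$ by $\phi^L(\cdot,t_0)$ costs $t_0^{-1/2}O(h^\infty)$ in every fixed $L^q$. Apply (21) to this field and to its centred square. For $t_0\le r\le t$ we get
$$\|W(x,r)\|_q\le CL^2\frac{\sqrt{t_0}}r,\qquad\|P_{t-t_0}(\psi^2)(0)\|_q\le CL^2\frac h{t_0}.$$
For $r\le2t_0$ the first bound is just the bound on $|\psi|$. In particular $\sqrt t\,\|W(0,t)\|_q\le CL^2\sqrt h$.

The difference $\phi-W$ solves the heat equation with the nonnegative killing rate $\lambda(\phi^2+\phi W+W^2)$ and the source $\operatorname{div}F-\lambda W^3$. Therefore
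$$|\phi-W|(0,t)\le\int_{t_0}^tP_{t-r}\big(|\operatorname{div}F|+\lambda|W|^3\big)(0)\,dr .$$
Since $D(-a,-b)=D(a,b)$, we have $|F|\le C|\phi|_\infty^2|\nabla\phi|_\infty\le Cr^{-2}$. This contributes at most $C/t_0\le C\sqrt{h/t}$.

By the moment bound on $W$, the inequality $|W|^3\le h^{-\eta/2}(\sqrt{t_0}/r)W^2$ holds up to an error $t_0^{-3/2}O(h^\infty)$ in $L^q$. Jensen's inequality gives $P_{t-r}(W(r)^2)\le P_{t-t_0}(\psi^2)$. The cubic term thus contributes at most
$$Ch^{-\eta/2}\sqrt{t_0}\,\log(1/h)\,L^2h/t_0\le Ch^{1/2-\eta}t^{-1/2}.\qquad∎$$

We apply this lemma twice. First take $h=\max(\chi(t)^{1/4},t^{-1/4})$. By (24), $\chi(th)\le h^{-3}\chi(t)\le h$ and $h\le C\chi^{1/12}$. Use (23) with $y=h^{1/4}t^{-1/2}$. Lemma 4 gives $\mathbb P(|\phi|>y)=O(h^\infty)$, and (19) controls the terms with $|x|>\sqrt t\log^2(1/h)$. Hence
$$-d\chi/ds=2\lambda tH\le Ch^{1/2}\chi+O(h^\infty)\le C\chi^{25/24}.$$
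So $\chi^{-1/24}$ has a bounded derivative in $s$. This gives $\chi\ge cs^{-24}$, and it shows that $h=2\chi(t)$ is also admissible in Lemma 4 for large $t$. With this second choice, and (19) again,
$$\sqrt t\,\|\phi(0,t)\|_q\le s^{o(1)}\chi^{1/2},\qquad tH\le s^{o(1)}\chi^2.\tag{25}$$

From now on the three situations can be treated together.

**Lemma 5.** *Under (A) or (B), $\chi(t)\ge cs^{-24}$ for large $t=e^s$. For fixed $A$ and $q$, and $ts^{-A}\le t_0\le t$, we have $\chi(t_0)/\chi(t)=1+O(s^{-1/3})$ and*
$$\big\|\phi(0,t)-\big(P_{t-t_0}\phi(\cdot,t_0)\big)(0)\big\|_q\le Cs^{-1/3}\chi(t)^{1/2}t^{-d/4}.\tag{26}$$

*Proof.* The statements about $\chi$ follow from the preceding estimates. For (26), use Duhamel's formula.

By (16), $\|F(r)\|_q\le s^Cr^{-(d+1)/2}$. Moving the divergence onto the heat kernel bounds the flux term by $s^Ct^{-d/2}$. For $d\ge3$, (18) bounds the cubic term by $s^Ct^{1-3d/4}$. Both are smaller than $t^{-d/4}$ by a power of $t$.

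In the marginal case, localize $\phi$ with $L=\log^2s$. The cube of $\phi^L$ is centred, by symmetry. Use (20) for $r\le t/2$ and Minkowski's inequality for $r\ge t/2$. With (25), we obtain
$$\|P_{t-r}(\phi(r)^3)(0)\|_q\le s^{o(1)}\chi^{3/2}t^{-1/2}r^{-1}.$$
Integrate over $r$ and use $\chi\le s^{-1/2+o(1)}$. ∎

The covariance of the linear term in (26) is easy to compute. Let $\psi=\phi(\cdot,t_0)$ and $t'\ge t\ge2t_0$. By (14), (19) and the local limit theorem,
$$\begin{aligned}\mathbb E\big[P_{t-t_0}\psi(0)\,P_{t'-t_0}\psi(0)\big]&=\sum_zP_{t+t'-2t_0}(z)\,\mathbb E\psi(0)\psi(z)\\&=\frac{\chi(t_0)+O(\sqrt{t_0/t})}{(4\pi(t+t'))^{d/2}}.\end{aligned}\tag{27}$$
After normalization this is the correlator (1). For an interval $I=[s,s+\ell]$ with $1\le\ell\le A\log s$, we therefore define
$$X_I(u)=(8\pi e^u)^{d/4}\chi(e^s)^{-1/2}\phi(0,e^u),\qquad u\in I.$$
By (16) and Lemma 5, for each fixed $n$ and large $s$,
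$$\mathbb P\big(\|X_I\|_{C^n}>s^{19}\big)\le e^{-s^8}.\tag{28}$$

**Proposition 6.** *Fix $A$, $K$ and $k$. For large $s$ there is a coupling of $\xi$ and $G$ such that $\|X_I-G\|_{C^k(I)}\le s^{-1/5}$ with probability at least $1-s^{-K}$.*

*Proof.* Take a grid of mesh $s^{-20}$ in $I$. It has $\nu\le s^{21}$ points. Let $t_0=e^ss^{-A'}$, where $A'$ is a large constant. Let $L=\log^2s$ and $R=\lceil3L\sqrt{t_0}\rceil$.

By (26), (18) and Markov's inequality with large $q$, the vector of grid values of $X_I$ is within $s^{-3/10}$ of $\sum_xa_x\phi^L(x,t_0)$ in every coordinate, with probability $1-O(s^{-\infty})$. Here $a_x\in\mathbb R^\nu$ collects the normalized heat kernels.

Tile the lattice by cubes of side about $Rs^{A'/4}$, separated by corridors of width $R$. The contributions $\zeta_Q$ of the cubes are independent and centred. By (14) and (20), the corridors contribute at most $s^{C-A'/8}$ in $L^2$, and
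$$\beta:=\sum_Q\mathbb E|\zeta_Q|^3\le s^{C-A'/8}.$$
The exponent $C$ does not depend on $A'$. By (27), the covariance of $\sum\zeta_Q$ is within $s^{C-A'/8}$ of $\chi(t_0)/\chi(e^s)$ times that of $G$ on the grid.

Yurinskii's theorem [20, Chapter 10] couples $\sum\zeta_Q$ to a Gaussian vector $Z$ with the same covariance so that
$$\mathbb P\Big(\big|\textstyle\sum\zeta_Q-Z\big|>3\varepsilon\Big)\le Cb\,(1+|\log b|),\qquad b=\nu\beta/\varepsilon^3.$$
Two Gaussian vectors with close covariances are coupled through the square roots of these matrices. Take $\varepsilon=1/s$ and $A'$ large, and recall that $\chi(t_0)/\chi(e^s)=1+O(s^{-1/3})$. With (28) and the same bound for $G$, we get $\sup_I|X_I-G|\le s^{-1/4}$ with probability $1-o(s^{-K})$.

Finally, apply the interpolation inequality $\|f\|_{C^k}\le C\|f\|_{C^0}^{1-k/n}\|f\|_{C^n}^{k/n}$ to $f=X_I-G$, with $n$ large. ∎

*Proof of Theorem 2.* Take $t_0=ts^{-200}$ and $L=\log^2s$. Equations (26) and (27) give $g\sim\chi/8\pi$.

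Let $W=P_{t-t_0}\phi^L(\cdot,t_0)$. A joint cumulant of $\phi^L$ at four sites vanishes unless they lie within $CL\sqrt{t_0}$ of each other. Hence every fourth cumulant of $W$ is at most
$$C(L^2t_0)^3t^{-3}t_0^{-2}=CL^6s^{-200}t^{-2}$$
in absolute value. By (25) and (26), it follows that
$$\mathbb E\,\phi(0)^3\phi(x)=3\,\mathbb E\phi(0)^2\;\mathbb E\phi(0)\phi(x)+O(s^{-1/4}\chi^2t^{-2}).$$
Sum over $|x|\le L\sqrt t$ and use (19) for the other terms. This gives $tH=3g\chi+o(\chi^2)$, so
$$\frac{d\chi}{ds}=-\Big(\frac{3\lambda}{4\pi}+o(1)\Big)\chi^2,\qquad\chi\sim\frac{4\pi}{3\lambda s}.$$
Thus $g\sim1/(6\lambda s)$, which is (7). The convergence in law follows from Proposition 6. ∎

We turn to persistence, for which the windows must be made independent. Put $S=\log T$ and $B=64\log S$. Let $I=[a,a']$ have $\sqrt S-B\le a\le S$ and $1\le|I|=O(\log S)$. Attach to it the shell of sites
$$U(I)=\{z:\ e^{(a-B)/2}\le|z|<e^{(a'+B)/2}\}.$$
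By (15) and Lemma 5, $\|X_I(u)-\mathbb E_{U(I)}X_I(u)\|_q\le S^{-2}$ for $u\in I$ and $q=S^2$.

Let $\mathcal C_I$ be the set of functions $Y$ on $I$ such that $\|Y\|_{C^n}\le S^{19}$ and $|Y-\mathbb E_{U(I)}X_I|<1/S$ on a fixed grid of mesh $S^{-20}$. This set depends only on the initial values in $U(I)$. Markov's inequality and (28) give
$$\mathbb P(X_I\notin\mathcal C_I)\le e^{-S^2}.\tag{29}$$
Any two members of $\mathcal C_I$ differ by at most $4/S$ on $I$. Given $k$, we choose $n$ large and interpolate. Proposition 6 then gives, for any fixed $K$, a coupling such that with probability at least $1-S^{-K}$,
$$\mathcal C_I\ne\emptyset\quad\text{and}\quad\|Y-G\|_{C^k(I)}\le S^{-1/11}\ \text{ for all }Y\in\mathcal C_I.\tag{30}$$
Let $N_I^-$ and $N_I^+$ be the infimum and supremum of the number of zeros over $\mathcal C_I$. We set both to $\infty$ if $\mathcal C_I$ is empty.

Fix a large $A$. Divide $[\sqrt S,S]$ by equally spaced points $a_i$, with spacing $\Lambda\sim A\log S$. Call $I_i=[a_i+B,a_{i+1}-B]$ the *blocks* and $I_i'=[a_i-B,a_i+B]$ the *gaps*. The shells of different blocks are disjoint, so the pairs $N^\pm_{I_i}$ are independent. The shell of a gap meets the shells of at most two blocks.

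*Proof of Theorem 1.* Write $\theta=\theta(d)$. By (30) with $K>A\theta+1$, and by (9),
$$\mathbb P(N^-_{I_i}=0)\le2\,\mathbb P(G\ge-S^{-1/11}\text{ on }I_i)+S^{-K}\le e^{-(\theta-o(1))|I_i|}.$$
Independence and (29) give
$$p_0(T)\le\exp\big[-(\theta-o(1))(1-128/A)S\big]+Se^{-S^2}.$$
Letting $A\to\infty$ proves the upper bound in (5).

For (6), use three families of shells: those centred at $0$ with outer radius at most $|x|/2$, the same shells centred at $x$, and those centred at $0$ with inner radius at least $2|x|$. They are all disjoint. Their blocks have total length $(1-128/A)(S+2\log|x|)-o(S)$, which gives the upper bound.

For the lower bounds, note first that $\phi(0,\cdot)$ is positive on any given bounded interval with positive probability. Indeed, by (13) and comparison it suffices that $\xi\ge c$ on a large cube. Next fix $\ell\ge1$. Proposition 6 gives
$$\liminf_{s\to\infty}\mathbb P\big(\phi(0,\cdot)>0\text{ on }[e^s,e^{s+\ell}]\big)\ge\mathbb P(G>0\text{ on }[0,\ell]).$$
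These events are increasing. By Harris's inequality, their intersection has probability at least the product of their probabilities. Letting $T\to\infty$ and then $\ell\to\infty$ proves (5).

For two sites, put $t_1=\min(T,|x|^2T^\varepsilon)$. Each site stays positive until $t_1$ with probability $t_1^{-\theta+o(1)}$. On each later window, (16) shows that the normalized fields at $0$ and $x$ differ by $o(1)$ in probability. The last display therefore holds for the two sites jointly. Harris's inequality gives the lower bound $t_1^{-2\theta}(T/t_1)^{-\theta}T^{-o(1)}$, and $\varepsilon\to0$ gives (6). ∎

It remains to count the zero crossings. For this we need to know that the number of zeros of $G$ is stable under small perturbations.

**Lemma 7.** *(i) For each $a>0$ there is $C_a$ such that $\mathbb E\,e^{aN_G[0,\ell]}\le e^{C_a\ell}$ for all $\ell\ge1$.*

*(ii) For each $K$ there are $k$ and $C$ with the following property. Let $\varepsilon$ be small and $1\le|I|\le\log^2(1/\varepsilon)$. With probability at least $1-\varepsilon^K$, every $Y$ with $\|Y-G\|_{C^k(I)}\le\varepsilon$ has a number of zeros in $I$ within $C$ of $N_G(I)$.*

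*Proof.* (i) We use Jensen's formula, as in Ref. [21]. Let $M_j$ be the supremum of $|G|$ within complex distance $1$ of $[j,j+1]$, and let $m_j=\max_{0\le i<n}|G(j+i/n)|$. Then $N_G[j,j+1]\le C\log(M_j/m_j)$.

The sampled sequence $G(i/n)$ has a spectral density bounded below. It is therefore the sum of an i.i.d. Gaussian sequence and an independent sequence. Conditioning on the latter gives $\mathbb E\prod_{j<\ell}m_j^{-b}\le C^\ell$ whenever $n>b$.

Next, $M_j^b\le C_{b,\eta}\exp(\eta\int|G|^2)$ for every $\eta>0$, where the integral is over a slightly larger complex neighbourhood. The sum of these integrals over $j<\ell$ is a Gaussian quadratic form with operator norm $O(1)$ and trace $O(\ell)$. For small $\eta$ this gives $\mathbb E\prod_{j<\ell}M_j^b\le C^\ell$. The Cauchy–Schwarz inequality finishes the proof.

(ii) Choose an integer $m>2K+2$, then a small $\eta>0$, then a large $k$. We claim that the following hold together with probability at least $1-\varepsilon^K$.

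- (a) $\|G\|_{C^{k+1}(I)}\le\varepsilon^{-\eta}$.
- (b) $\max_{j\le k}|G^{(j)}|\ge\varepsilon^\eta$ everywhere on $I$.
- (c) The set $E=\{u\in I:|G|\le\varepsilon,\ |G'|\le\varepsilon\}$ contains no $m$ points at mutual distances at least $\varepsilon^{3\eta}$.

Condition (a) fails with probability $O(\varepsilon^\infty)$. Given (a), a grid of mesh $\varepsilon^{2\eta}$ shows that (b) fails with probability $O(|I|\varepsilon^{(k-1)\eta})$.

For (c), note that the covariance of $(G,G')$ at $m$ points $u_i$, at mutual distances at least $\rho\le1$, has least eigenvalue at least $c_m\rho^{4m}$. To see this, fix a band-limited Schwartz function $f$ with $f(0)=1$. The functions
$$f(u-u_i)\,\big(\alpha+\beta(u-u_i)\big)\prod_{j\ne i}\Big(\frac{u-u_j}{u_i-u_j}\Big)^2$$
interpolate any bounded values and slopes, with Cameron–Martin norm $O(\rho^{-2m})$. The eigenvalue bound follows by duality. Given (a), a grid of mesh $\varepsilon^{1+\eta}$ now bounds the probability that (c) fails by
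$$C\big(|I|\varepsilon^{-1-\eta}\big)^m\varepsilon^{2m-C_m\eta}\le\varepsilon^{m/2}.$$
This proves the claim.

By (c), fewer than $m$ intervals of length $2\varepsilon^{3\eta}$ cover $E$. On each of them, by (a) and (b), some derivative of $Y$ of order at most $k$ does not vanish, and likewise for $G$. So both functions have at most $k$ zeros there.

The rest of $I$ consists of at most $m$ intervals. In these, $G$ and $Y$ are strictly monotone on each component of $\{|G|\le\varepsilon\}$ and have no zeros elsewhere. A component that does not touch an endpoint contains exactly one zero of each. The two counts therefore differ by at most $m(k+2)$. ∎

*Proof of Theorem 3.* By (30) and Lemma 7(ii), for every fixed $K$ and every block or gap $I$ there is a coupling with
$$\mathbb P\big(|N_I^\pm-N_G(I)|>C\big)\le S^{-K}.\tag{31}$$
Fix $p\in(0,1)$ and $\varepsilon>0$. Put $Z(\ell)=\mathbb E\,p^{N_G[0,\ell]}$ and $b=1+\mu\log(1/p)$. Rice's formula gives $\mathbb E N_G[0,\ell]=\mu\ell$, so Jensen's inequality gives $Z(\ell)\ge p^{\mu\ell}$. For large $K$, (31) therefore implies
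$$\mathbb E\,p^{N^\pm_{I_i}}\asymp Z(\Lambda-2B),\qquad\mathbb E\,p^{N^\pm_{I_i}}\ge e^{-b\Lambda}.\tag{32}$$
Apply Lemma 7(i) with $a=(2b+2)/\varepsilon$. Then take $A$, and afterwards $K$, sufficiently large. We obtain
$$\mathbb P(N^+_{I_i'}>\varepsilon\Lambda)\le e^{-(2b+1)\Lambda},\qquad\mathbb P(N^+_{I_i}>C\Lambda)\le S^{-3}.\tag{33}$$

The early times need a separate bound. Let $N_0$ be the supremum of $N(e^{\sqrt S})$ over all choices of the initial values in $|z|>e^{2\sqrt S}$. We claim that, almost surely, $N_0\le S^{3/4}$ for large $S$.

By Proposition 6, Lemma 7 and Borel–Cantelli, there is a fixed $k$ such that almost surely, for all large integers $j$, every function within $1/j$ of $X_{[j,j+1]}$ in $C^k$ has at most $2\log j$ zeros. On the remaining bounded time interval, $\phi(0,\cdot)$ is analytic and not identically zero. Hence all functions close to it in $C^\infty$ have a bounded number of zeros there. By (13), changing the distant initial values perturbs $\phi(0,\cdot)$ on $[0,e^{\sqrt S+1}]$ by $O(\exp(-e^{\sqrt S}))$ in every $C^k$. The claim follows.

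By (29), outside an event of probability $Se^{-S^2}$,
$$\sum_iN^-_{I_i}\le N(T)\le N_0+\sum_iN^+_{I_i}+\sum_iN^+_{I_i'}.\tag{34}$$
For either sign, the variables $\min(N^\pm_{I_i},C\Lambda)$ are independent, with means $\mu(\Lambda-2B)+O(1)$. Apply Hoeffding's inequality, (33), and Borel–Cantelli along integer $S$. Since $N$ is monotone, $\varepsilon$ is arbitrarily small and $A$ is arbitrarily large, we get $N(T)/\log T\to\mu$ almost surely.

The left inequality in (34), together with (32), gives
$$\frac1S\log\mathbb E\,p^{N(T)}\le\frac1\Lambda\log Z(\Lambda-2B)+o(1).$$
For the converse, let $\mathbb Q$ be the probability measure with density
$$\prod_{i:\ a_i\ge5\sqrt S}\frac{p^{N^+_{I_i}}}{\mathbb E\,p^{N^+_{I_i}}}.$$
Under $\mathbb Q$ the shells of the blocks remain independent. The laws of $N_0$ and of the blocks with $a_i<5\sqrt S$ are unchanged, so these contribute $o(S)$ to (34) with probability tending to one.

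A gap depends on at most two tilted shells. Hence (32) and (33) give $\mathbb Q(N^+_{I_i'}>\varepsilon\Lambda)\le e^{-\Lambda}$. By a union bound, with $\mathbb Q$-probability tending to one no gap exceeds $\varepsilon\Lambda$. The right inequality in (34) now yields
$$\frac1S\log\mathbb E\,p^{N(T)}\ge\frac1\Lambda\log Z(\Lambda-2B)-\varepsilon\log(1/p)-o(1).$$
Recall that $Z$ is monotone and $\Lambda-2B\sim(A-128)\log S$. Letting $S\to\infty$, then $A\to\infty$, then $\varepsilon\to0$ identifies the upper limits and the lower limits.

For $d=2$, equation (3) gives the first part of (8). The function $a\mapsto-\hat\theta(e^a)$ is smooth and strictly convex on $a<0$, and its derivative has range $(0,1/2\pi)$. The Gärtner–Ellis argument gives the second part. ∎

In summary, the persistence exponent of linear diffusion and its exponents for a deficit of zero crossings are unchanged by the nonlinearities (A) and (B). In the plane they are given exactly by (3), although the cubic term changes the decay of the field itself. The proofs are restricted to the lattice and to bounded initial values, and they do not give the probability of an excess of crossings. They also leave open two cases in which the nonlinearity is relevant and different exponents are expected: the cubic equation in $d=1$, and coarsening in a double-well potential.
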